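# The Exact Smoothness at Which Affine Scaling Fails on Planar Semi-Infinite Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vanderbei showed that the affine-scaling algorithm with a fixed step fraction can converge to a nonoptimal point of the disk. We determine how far this result extends among planar convex bodies described by all of their supporting half-planes, weighted uniformly in the normal angle. Let $T_n$ be a tower of $n$ twos and let $\omega$ be a concave modulus of continuity. If $\sum_n\omega(1/T_n)$ converges, then the algorithm fails from some starting points, for every step fraction, on every body whose support function is of class $C^{1,\omega}$. If the series diverges, then this class contains strictly convex bodies, arbitrarily close to the disk, on which the algorithm converges to the optimum from every interior point and for every step fraction. On polygons described in this way the optimal value is always approached. However, on the regular $m$-gon inscribed in the disk, from any fixed start off the vertical axis, reaching a sufficiently small fixed accuracy takes a number of iterations that is a tower of twos of height proportional to $m$. We find the constant of proportionality.

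**Key words:** semi-infinite programming, affine-scaling algorithms, interior point methods, lower bounds, convex bodies.

## 1 Introduction.

Tsuchiya and Muramatsu [11] proved that the affine-scaling algorithm solves finite linear programs when each step goes at most two-thirds of the way to the boundary. Mascarenhas [4] showed that it can fail with the fraction $0.999$. Ferris and Philpott [2], [3] carried the algorithm over to semi-infinite programming. Todd [10] and Tunçel and Todd [12] studied the semi-infinite limits of other interior-point methods, and the latter paper relates their complexity to the smoothness of the data.

In the semi-infinite setting no fixed step fraction is safe. Vanderbei [13] proved this for a problem of Powell [8] whose feasible region is the disk. Muramatsu [6] and Muramatsu and Vanderbei [7] later found related failures in semidefinite programming. As for slow convergence on finite problems, Megiddo and Shub [5] showed that affine-scaling trajectories can pass near every vertex of a Klee–Minty cube. Powell [9] showed that Karmarkar's algorithm can need a number of iterations proportional to the number of constraints, even with two variables.

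These results leave open what happens between polygons and the disk. In this paper we keep Powell's problem and Vanderbei's algorithm and vary only the right-hand side:

$$\begin{array}{rl}\text{Minimize}&x_2\\ \text{subject to}&x_1\cos\theta+x_2\sin\theta\le b(\theta),\quad 0\le\theta\le2\pi.\end{array}\tag{1.1}$$

Throughout, $b$ is the support function of a compact convex set $K$ with nonempty interior, so $K$ is the feasible region. Powell's problem is the case $b=1$. With $n(\theta)=(\cos\theta,\sin\theta)^T$, the step direction at an interior point $x$ is

$$\Delta x=\left[\int_0^{2\pi}\frac{n(\theta)n(\theta)^T}{(b(\theta)-n(\theta)^Tx)^2}\,d\theta\right]^{-1}\begin{bmatrix}0\\-1\end{bmatrix}.\tag{1.2}$$

The ray from $x$ in this direction leaves $K$ at an *exit point* $y$. The next iterate is $x+\gamma(y-x)$, where $0<\gamma<1$ is fixed. We call the sequence of iterates a *trajectory*.

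Put $T_0=1$ and $T_{n+1}=2^{T_n}$, and let $\log^*N$ be the least $n$ with $T_n\ge N$. A *modulus* is a continuous, concave, strictly increasing function $\omega$ with $\omega(0)=0$. We write $b\in C^{1,\omega}$ if $b$ is differentiable and $|b'(\theta)-b'(\theta')|=O(\omega(|\theta-\theta'|))$. We shall show (Theorems 7 and 8) that Vanderbei's failure occurs for every support function in $C^{1,\omega}$ if and only if

$$\sum_n\omega(1/T_n)<\infty.\tag{1.3}$$

In particular, Hölder continuity of $b'$ forces failure, while strict convexity of $K$ does not.

The tower appears because each corner that a trajectory passes near the boundary exponentiates a certain derivative of the barrier function. For the same reason, the iteration count on a regular $m$-gon can be a tower of height proportional to $m$ (Theorem 11). So it is bounded by no fixed number of iterated exponentials of $m$, although the problem has two variables and $b$ has only $m$ analytic pieces.

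Section 2 examines one step and Section 3 examines sequences of steps. The theorems are proved in Section 4.

## 2 The Step Direction Near the Boundary

Use the coordinates $z=(s,v)=(-x_2,-x_1)$, so that the abscissa $s$ is to be maximized. Write $K$ as $\{f(s)\le v\le\tilde f(s)\}$, and call the graph of the convex function $f$ the lower boundary. The slacks of the lower and upper supporting lines of slope $t$, measured in the $v$ direction, are

$$w_z(t)=\max_{s'}\,[v+t(s'-s)-f(s')],\qquad \tilde w_z(t)=\max_{s'}\,[\tilde f(s')-v-t(s'-s)].$$

Both are affine in $z$ and convex in $t$. Their minimum values are $u=v-f(s)$ and $\tilde u=\tilde f(s)-v$. The minimizers of $w_z$ are the subgradients of $f$ at $s$. If $z^+$ is the successor of $z$, then

$$w_{z^+}\ge(1-\gamma)w_z,\qquad u(z^+)\ge(1-\gamma)u(z).\tag{2.1}$$

The measure $d\theta$ becomes $d\nu=dt/(1+t^2)$. Solving (1.2), we find that the direction is a positive multiple of $(1,\beta)$, where

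$$\beta=\frac1Q\int t\,(w^{-2}+\tilde w^{-2})\,d\nu,\qquad Q=\int(w^{-2}+\tilde w^{-2})\,d\nu.\tag{2.2}$$

We shall follow the quantity

$$g(z)=\int(w_z^{-1}-\tilde w_z^{-1})\,d\nu=\int_0^{2\pi}\frac{\cos\theta\,d\theta}{b(\theta)-n(\theta)^Tx}.$$

Its first and second derivatives in a direction $(1,\alpha)$ are

$$(\beta-\alpha)Q\qquad\text{and}\qquad2\int(t-\alpha)^2(w^{-3}-\tilde w^{-3})\,d\nu.\tag{2.3}$$

Thus each step is tangent to a level curve of $g$. This is an instance of the observation of Bayer and Lagarias [1] that continuous affine-scaling trajectories are straight in the coordinates given by the gradient of the barrier.

Fix a compact interval $I$ in the interior of the range of $s$. Choose $R$ so that $K$ has diameter at most $R$, $K$ contains a disk of radius $1/R$, and $I$ is at distance at least $1/R$ from the ends of that range. In Sections 2 and 3, the letters $c$ and $C$ denote positive constants depending only on $R$ and $\gamma$.

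Near $I$, the slopes of $f$ and $\tilde f$ are bounded and $\tilde f-f\ge c$. For $z$ over $I$, the functions $w$ and $\tilde w$ are $R$-Lipschitz and are at least $|t|/R-R$. It follows that $Q\ge c/u\ge c$, and then that $\beta$ is bounded. Hence we can fix $B\le C$ such that $\beta$ and the slopes of $f$ on $I$ lie in $[-B+1,B-1]$, and such that $w(t)\ge\max(1,c|t|)$ for $|t|\ge B$. Since $\beta$ is bounded, the increase $\Delta$ of $s$ in one step satisfies

$$\Delta\ge c\min(u,\tilde u).\tag{2.4}$$

When $u$ is below a small constant, $\tilde w\ge c(1+|t|)$, and therefore

$$c\log(1/u)-C\le\int\frac{d\nu}{w}-C\le g\le\int\frac{d\nu}{w}\le\frac\pi u.\tag{2.5}$$

Call an interior point *low* if it lies over $I$ and has $g\ge g_*$. Here $g_*$ depends only on $R$ and $\gamma$, and is taken large enough for the finitely many requirements below. Increasing it does not affect the other constants. Since $g\le\pi/u$ always holds, $u$ is small at low points.

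**Proposition 1** *Let $z$ be low.*

1. *Along the ray from $z$, as long as it stays over $I$ and inside $K$, the function $g$ is convex and nondecreasing, and $u\le\pi/g(z)$. In particular, an exit point over $I$ is on the lower boundary.*
2. *If $z^+$ lies over $I$, then it is low, $\beta(z^+)\ge\beta(z)$, and*
$$g(z^+)-g(z)\ge\frac12\int\frac{\xi^2}{1+\xi}\,\frac{d\nu}{w_z},\qquad\text{where }\ \xi(t)=\frac{(\beta(z)-t)\Delta}{w_z(t)}.$$
3. *If $|t_*|\le B$, then $|\beta(z)-t_*|\le Cg(z)^2w_z(t_*)$.*

Proof. By the Lipschitz bound, for $|\alpha|\le B$,

$$\int(t-\alpha)^2w^{-3}\,d\nu\ge c\int_0^1\frac{r^2\,dr}{(u+Rr)^3}.$$

This tends to infinity as $u\to0$, while the same integral for $\tilde w$ stays bounded. So wherever $g\ge g_*/2$ over $I$, the second derivative in (2.3) is at least half that of $\int d\nu/w$. The derivative of $g$ along the ray is zero at $z$, and part 1 follows by continuity.

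Integrating the same comparison twice gives the inequality in part 2, because $w_{z^+}=(1+\xi)w_z$. The derivative of $g$ along the ray is nonnegative at $z^+$, so (2.3) gives $\beta(z^+)\ge\beta(z)$.

For part 3, let $|t|\le B$. Between $t$ and $t_*$ we have $w\le w(t)+w(t_*)$, and $\int_{-B}^Bdt/w\le Cg$ by (2.5). Hence $|t-t_*|\le Cg\,(w(t)+w(t_*))$. The terms with $\tilde w$ or with $|t|>B$ make a bounded contribution to the integrals in (2.2), so

$$|\beta-t_*|\,Q\le C+Cg^2+Cg\,w(t_*)\,Q.$$

Now use $Q\ge c/u\ge c/w(t_*)$. □

A *run* is a sequence of consecutive iterates $z_0,\dots,z_n$ such that $z_0$ is low and the exit points of $z_0,\dots,z_{n-1}$ lie over $I$. The *points of the run* are the points of the polygonal line through these iterates. We write $g_k,w_k,\beta_k$, and so on, for values at $z_k$. By Proposition 1, both $g$ and the slope are nondecreasing along a run.

**Proposition 2** *In a run $z_0,\dots,z_n$:*

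1. *If $k<n$ and $t_*\le t\le\beta_k$, then $w_k(t)\le w_{k+1}(t_*)/\gamma$.*
2. *If $1\le k<n$, then $\displaystyle\int_{\beta_{k-1}}^{\beta_k}\frac{dt}{w_k(t)}\le C(g_{k+1}-g_k)\log g_k$.*

Proof. Let $y$ be the exit point of $z_k$ and let $t_1$ be a subgradient of $f$ there. The nonnegative convex function

$$w_y(t)=w_k(t)+(\beta_k-t)\Delta_k/\gamma$$

vanishes at $t_1$. So $t_1>\beta_k$, and $w_y$ is nonincreasing to the left of $t_1$. Part 1 follows from $w_k(t)\le w_y(t)\le w_y(t_*)\le w_{k+1}(t_*)/\gamma$.

For part 2, let $t_0$ minimize $w_k$, and let $\rho$ be the length of the interval $J=\{w_k\le2u_k\}\subset[-B,B]$. Convexity gives

$$|t-t_0|\le\rho\,w_k(t)/u_k\quad\text{for all }t.\tag{2.6}$$

Apply this to $t_1$ in the identity $\gamma w_k(t_1)=(t_1-\beta_k)\Delta_k$, and divide by $w_k(t_1)/u_k\ge1$. The result is

$$\gamma u_k\le(|t_0-\beta_k|+\rho)\Delta_k.$$

On at least half of $J$ we have $|t-\beta_k|\ge\rho/4$. There $|t_0-\beta_k|+\rho\le9|t-\beta_k|$, and so $|\xi|\ge\gamma/18$. Part 2 of Proposition 1 now gives

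$$g_{k+1}-g_k\ge c\rho/u_k.\tag{2.7}$$

Part 3 of Proposition 1 with $t_*=t_0$, together with the Lipschitz bound, gives $w_k(\beta_k)\le Cg_k^2u_k$. The same bound at $z_{k-1}$, with (2.1), gives

$$w_k(\beta_{k-1})=w_{k-1}(\beta_{k-1})\le Cg_k^2u_k.$$

By (2.6), the interval $[\beta_{k-1},\beta_k]$ lies within $Cg_k^2\rho$ of $t_0$, and $w_k(t)\ge u_k\max(1,|t-t_0|/\rho)$. So the integral is at most $C(\rho/u_k)\log g_k$, and (2.7) finishes the proof. □

## 3 Sequences of Steps

### 3.1 Curved Parts of the Boundary

We first show that $g$ must grow enormously when a run passes a curved part of the boundary. The argument has two halves. A run that travels far without such growth comes extremely close to some constraint. It then cannot move away from that constraint without such growth.

Both halves use the following decomposition of a run $z_0,\dots,z_n$. Let $G\ge g_n$ and $\Lambda=\log G$. Let $W(t)$ be the minimum of $w_z(t)$ over the points of the run. Since the slopes are nondecreasing, $W=w_k$ on $[\beta_{k-1},\beta_k]$.

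Partition $\{0,\dots,n\}$ into at most $C\Lambda^2$ *blocks* of consecutive indices, on each of which $g_k$ varies by a factor of at most $1+c/\Lambda$. If $c$ is small enough, Proposition 2 shows that every block $\{i,\dots,j\}$ with $i<j$ satisfies

$$\int_{\beta_i}^{\beta_{j-1}}\frac{dt}{W(t)}\le\frac{g_i}2.\tag{3.1}$$

Next, let $a<a'$ and $\lambda=s_{a'}-s_a$, and let $z$ be the point of the run with abscissa $(s_a+s_{a'})/2$. On the $k$th segment, $w(t)$ changes at the rate $\beta_k-t$. It is positive at both $z_a$ and $z_{a'}$, so

$$w_z(t)\ge\frac\lambda2\operatorname{dist}\big(t,[\beta_a,\beta_{a'-1}]\big).\tag{3.2}$$

**Proposition 3** *If a run $z_0,\dots,z_n$ has $\log g_n\le\Lambda$, then it has a point at which*

$$\log(1/u)\ge c\,(s_n-s_0)\,g_0/\Lambda^2.$$

Proof. The blocks and the single steps between them cut the run into at most $C\Lambda^2$ pieces. Some piece, from $z_i$ to $z_j$, has $\lambda=s_j-s_i\ge c(s_n-s_0)/\Lambda^2$. It satisfies (3.1), trivially so if it is a single step.

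Let $z$ be the point of this piece with abscissa $(s_i+s_j)/2$. Estimate $\int d\nu/w_z$ by (3.1) on $[\beta_i,\beta_{j-1}]$, and by (3.2) and $w_z\ge u(z)$ elsewhere. This gives

$$g_i\le g(z)\le\frac{g_i}2+\frac C\lambda\log\frac1{u(z)}.$$

Since $g_i\ge g_0$, the claim follows. □

**Proposition 4** *Let $z$ and $z'$ be points of a run, with $z$ before $z'$. Suppose that $|t_*|\le B$, $D>0$, $w_z(t_*)\le e^{-D}$ and $w_{z'}(t_*)\ge e^{-D/2}$. Then $\log g(z')\ge D^{1/7}$.*

Proof. Put $G=g(z')$ and $\Lambda=\log G$, and suppose that $D>\Lambda^7$. On the part of the run up to $z'$, the minimum of $w(t_*)$ is attained at an iterate. Renumber so that this iterate is $z_0$, and let $z'$ lie on $[z_n,z_{n+1}]$. We use the blocks of $z_0,\dots,z_n$.

Define the nondecreasing sequence

$$\sigma_{-1}=e^{-D},\qquad\sigma_k=e^{-D}+\max(\beta_k-t_*,0)\quad(0\le k\le n).$$

Summing the changes in $w(t_*)$ gives $w_k(t_*)\le C\sigma_{k-1}$ and $e^{-D/2}\le C\sigma_n$. Part 3 of Proposition 1 then gives $\sigma_k\le G^3\sigma_{k-1}$. So $\log\sigma_k$ rises by at least $D/3$ in all, in increments of at most $3\Lambda$. Some block $\{i,\dots,j\}$ therefore has $\log(\sigma_j/\sigma_{i-1})\ge cD/\Lambda^2$. As $D>\Lambda^7$, we may drop the first and last increments and still have

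$$\log(\sigma_{j-1}/\sigma_i)\ge cD/\Lambda^2.$$

Put $k_0=i$, and let $k_{r+1}$ be the first index with $\sigma_{k_{r+1}}\ge G^3\sigma_{k_r}$. Each of these ratios is at most $G^6$. We thus obtain $k_0<\dots<k_{M+1}\le j-1$ with $M\ge cD/\Lambda^3\ge3$. For $r\ge1$, the numbers $\tau_r=\beta_{k_r}-t_*$ satisfy $\tau_r\ge\sigma_{k_r}/2$ and $\tau_{r+1}\ge G^3\tau_r$.

Apply (3.2) with $a=k_1$ and $a'=k_M+1$. Every $t$ outside $[\beta_i,\beta_{j-1}]$ is at distance at least $e^{-D}$ from $[\beta_{k_1},\beta_{k_M}]$. Estimating $g$ at the middle point, as in the previous proof, gives $g_i\le g_i/2+CD/\lambda$. That is,

$$\lambda=s_{k_M+1}-s_{k_1}\le CD/g_i.\tag{3.3}$$

For $2\le r\le M$, put

$$S_r=w_{k_r+1}(t_*)=w_{k_1}(t_*)+\sum_{l=k_1}^{k_r}(\beta_l-t_*)\Delta_l.$$

Here $w_{k_1}(t_*)\le C\tau_1$. For each $l$, geometric growth gives $\sum_{r:\,k_r\ge l}(\beta_l-t_*)/\tau_r\le2$. Hence, by (3.3),

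$$\sum_{r=2}^M\frac{S_r}{\tau_r}\le CG^{-3}+2\lambda\le\frac{CD}{g_i}.$$

The intervals $[t_*+\tau_r/2,\,t_*+\tau_r]$, $2\le r\le M$, are disjoint and lie in $[\beta_i,\beta_{j-1}]$. By part 1 of Proposition 2, $W\le S_r/\gamma$ on the $r$th one. From (3.1) and the Cauchy–Schwarz inequality,

$$\frac{g_i}2\ge\frac\gamma2\sum_{r=2}^M\frac{\tau_r}{S_r}\ge\frac{cM^2g_i}{D}.$$

So $M^2\le CD$, which gives $D\le C\Lambda^6$. For large $g_*$ this contradicts $D>\Lambda^7$. □

To combine the two halves, we measure the bending of the boundary by

$$\kappa(\ell)=\min\{f(s)-2f(s+\ell/2)+f(s+\ell):[s,s+\ell]\subset I\}.$$

**Proposition 5** *Let $z_0$ be a low iterate, and suppose that $\ell\ge g_0^{-1/2}$ and $\kappa(\ell)\ge7/g_0$.*

1. *If $k\ge0$ and $s_k+\ell\in I$, then the exit point of $z_k$ has abscissa less than $s_k+\ell$.*
2. *If $s_0+4\ell\in I$ and the trajectory passes this abscissa, then some iterate $z_n$ with $s_n\le s_0+4\ell$ has $g_n\ge\exp(g_0^{1/20})$.*

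Proof. If the ray were still in $K$ at abscissa $s_k+\ell$, then at $s_k+\ell/2$ it would have $u\ge\kappa(\ell)/2>\pi/g_0$. This contradicts Proposition 1, and part 1 follows.

Let $n'$ and $n$ be the first indices with $s_{n'}\ge s_0+\ell$ and $s_n\ge s_0+3\ell$. By part 1, $s_{n'}<s_0+2\ell$, $s_n<s_0+4\ell$, and $z_0,\dots,z_n$ is a run. Suppose that $\Lambda=\log g_n<g_0^{1/20}$.

Proposition 3, applied to $z_0,\dots,z_{n'}$, gives a point $z$ with $D=\log(1/u(z))\ge cg_0^{2/5}$. Let $t_*$ minimize $w_z$. The abscissa of $z$ is at most $s_n-\ell$, so convexity of $f$ gives $w_n(t_*)\ge\kappa(\ell)\ge e^{-D/2}$. Proposition 4 now yields $cg_0^{2/5}\le\Lambda^7<g_0^{7/20}$, which is false for large $g_*$. □

We shall use this together with the elementary implication

$$g\ge T_n^{40},\ \ n\ge4\quad\Longrightarrow\quad\exp(g^{1/20})\ge T_{n+1}^{40}.\tag{3.4}$$

### 3.2 Nearly Straight Parts of the Boundary

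A nearly straight arc is always passed, and we can bound how close to the boundary the trajectory comes in doing so.

**Proposition 6** *There is a constant $C_1$ with the following property. Let $z_0$ be a low iterate with $u_0\ge e^{-D}$, and let $\bar s\in I$ exceed $s_0$. Suppose that on $[s_0,\bar s]$ the function $f$ differs from its chord by at most $\exp(-e^{C_1D})$. Then the trajectory passes $\bar s$, and $u_k\ge\exp(-e^{C_1D})$ up to and including the first iterate beyond $\bar s$.*

Proof. Let $t_*$ be the slope of the chord and let $\zeta$ be its greatest height above $f$. Put

$$U_k=w_k(t_*),\qquad D_k=\log(1/U_k),\qquad\ell_k=s_k-s_0.$$

Consider $k\ge1$ with $s_k\le\bar s$ and $U_k\ge2\zeta$. The definition of $w$ gives

$$u_k\ge U_k-\zeta\ge U_k/2,\qquad w_k(t_*-r)\ge U_k-\zeta+r\ell_k.$$

Define $\rho>0$ by $w_k(t_*-\rho)=2U_k$. Then $U_k/R\le\rho\le2U_k/\ell_k$, and $t_*-\rho\ge-B$ because $U_k$ is small. For $0\le r\le\rho$, the value $w_k(t_*-r)$ lies between $U_k/2$ and $2U_k$. For $r\ge\rho$ it is at least $U_kr/\rho$. Hence, in (2.2),

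$$Q\ge c\rho/U_k^2,\qquad(t_*-\beta_k)Q\le C(\rho/U_k)^2D_k.$$

It follows that $t_*-\beta_k\le CU_kD_k/\ell_k$.

Now $U_{k+1}=U_k-(t_*-\beta_k)\Delta_k$ and $U_{k+1}\ge(1-\gamma)U_k$. By Bernoulli's inequality,

$$D_{k+1}\le D_k(1+C\Delta_k/\ell_k)\le D_k(\ell_{k+1}/\ell_k)^C.$$

By (2.1) and (2.4), $D_1\le D+C$ and $\ell_1\ge ce^{-D}$. The product telescopes. So, as long as the earlier iterates satisfy our two conditions,

$$D_k\le(D+C)(Ce^D)^C\le e^{C_2D}$$

for a constant $C_2\ge1$.

Choose $C_1$ so that $\exp(-e^{C_1D})\le\frac{1-\gamma}2\exp(-e^{C_2D})$ for all $D\ge1$. By induction, $U_k\ge2\zeta$ and $u_k\ge\frac12\exp(-e^{C_2D})$ whenever $s_k\le\bar s$. By (2.4) the trajectory passes $\bar s$, and (2.1) covers the last step. □

We record when this proposition is available. Suppose that the increasing sequence $s_k$ has a nonoptimal limit $s_\infty$. Choose $I$ to contain $[s_0,s_\infty]$ in its interior. By (2.4), $\min(u_k,\tilde u_k)\to0$. After changing the sign of $v$ if necessary, (2.5) and Proposition 1 show that

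$$\text{all iterates from some index on are low.}\tag{3.5}$$

## 4 Affine-Scaling Trajectories

### 4.1 Strictly Convex Regions

The support function is differentiable exactly when $K$ is strictly convex. In that case the boundary point with outer normal $n(\theta)$ is

$$p(\theta)=b(\theta)n(\theta)+b'(\theta)n'(\theta).$$

By concavity, $\eta=O(\omega(\eta))$ for bounded $\eta$. So $b\in C^{1,\omega}$ if and only if, for some $A$,

$$\|p(\theta)-p(\theta')\|\le A\,\omega(|\theta-\theta'|).\tag{4.1}$$

In this subsection the constants may also depend on $K$ and $\omega$.

**Theorem 7** *Let $\omega$ be a modulus satisfying (1.3), let $b\in C^{1,\omega}$ be the support function of $K$, and let $0<\gamma<1$. Let $\bar x$ be a boundary point at which $x_2$ is neither least nor greatest. For every $\epsilon>0$, all trajectories starting close enough to $\bar x$ converge to boundary points within $\epsilon$ of $\bar x$. In particular, the limit is nonoptimal for a nonempty open set of starting points.*

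Proof. By symmetry we may assume that $\bar x$ is on the lower boundary. Let $I$ be a neighborhood of its abscissa, and put $\ell_n=2A\omega(1/T_n)\ge c/T_n$.

By (4.1), the normal angles at two lower boundary points whose abscissas differ by $\ell_n/2$ differ by at least $1/T_n$. So do the slopes. Hence

$$\kappa(\ell_n)\ge\frac{\ell_n}{2T_n}\ge\frac{c}{T_n^2}.$$

For large $n$, Proposition 5 therefore applies with $\ell=\ell_n$ at iterates with $g\ge T_n^{40}$.

Take $n_0$ large, so that $L=4\sum_{n\ge n_0}\ell_n$ is small. By (2.5), every start close enough to $\bar x$ has $g_0\ge T_{n_0}^{40}$ and $[s_0,s_0+L]\subset I$. Suppose that its trajectory passes $s_0+L$. Repeated use of Proposition 5 and (3.4) gives, for every $n$, an iterate with $s\le s_0+L$ and $g\ge T_n^{40}$. This is impossible, because only finitely many iterates have $s\le s_0+L$.

Thus $s_k\le s_0+L$ for all $k$. The slopes are bounded, so the trajectory has length at most $CL$ and converges. By (2.4) its limit is on the boundary. Since $L$ can be made arbitrarily small, the theorem follows. □

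The next theorem shows that condition (1.3) cannot be weakened.

**Theorem 8** *Let $\omega$ be a modulus with $\sum_n\omega(1/T_n)=\infty$. There are strictly convex bodies, with support functions in $C^{1,\omega}$ and uniformly as close to $1$ as we please, on which every trajectory converges to the optimal solution. This holds for all interior starting points, all $0<\gamma<1$, and all nonzero linear objectives.*

Proof. For large $j$, define $\eta_j$ by $\omega(\eta_j)=2^{-j}$, and put $\epsilon_j=2^j\eta_j$. By concavity, $\epsilon_j$ is nonincreasing. It tends to zero, since otherwise $\omega(\eta)=O(\eta)$ and the series would converge.

Let $\mu_j$ be the uniform probability measure on the multiples of $2\pi2^{-j}$ in $\mathbb R/2\pi\mathbb Z$. Take $j_0\ge2$ so large that $H=2\pi/\epsilon_{j_0}\ge1$, and put

$$\mu=H\sum_{j\ge j_0}(\epsilon_j-\epsilon_{j+1})\mu_j.$$

This measure has mass $2\pi$. Consider the curve of length $2\pi$, parametrized by arc length, whose tangent turns through the angle $\mu(J)$ on each arc $J$. It closes up because $\mu$ has period $2\pi2^{-j_0}$, and so it bounds a convex body $K$. After centering, $K$ tends to the unit disk as $j_0\to\infty$.

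Call the open arcs between consecutive multiples of $2\pi2^{-j}$ the *arcs of generation $j$*. For $j\ge j_0$, the definition of $\mu$ shows that

(a) every half-open arc of length $2\pi2^{-j}$ has measure at least $H\eta_j$;

(b) every arc of generation $j$ has measure at most $H\eta_j$.

By (a), $K$ is strictly convex. If $\eta_{j+1}\le|\theta-\theta'|<\eta_j$, then (a) also shows that the arc from $p(\theta)$ to $p(\theta')$ has length at most

$$2\pi2^{-j}\le4\pi\,\omega(|\theta-\theta'|).$$

So (4.1) holds and $b\in C^{1,\omega}$.

The algorithm commutes with rotations, and rotations preserve (a) and (b). It therefore suffices to consider the objective $x_2$. Suppose that $s_k$ has a nonoptimal limit, and choose $I$ as in (3.5). Let $z_k$ be low, and let $n$ be large with $\log(1/u_k)\le T_n$.

Let $j$ be the least index with $\eta_j\le1/T_{n+6}$. Then $2^{-j}\ge\omega(1/T_{n+6})/2$. So each arc of generation $j$ on the lower boundary over $I$ spans an interval of abscissas of length at least $c\,\omega(1/T_{n+6})$. By (b), on any part of such an interval, $f$ is within $C/T_{n+6}$ of its chord. For large $n$,

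$$e^{C_1T_n}\le T_{n+2},\qquad e^{C_1T_{n+2}}\le T_{n+4},\qquad C/T_{n+6}\le e^{-T_{n+4}}.$$

Hence at most two applications of Proposition 6, with $D=T_n$ and $D=T_{n+2}$, carry the trajectory over the rest of the current arc and the whole of the next one. We reach an iterate $z_{k'}$ with

$$s_{k'}-s_k\ge c\,\omega(1/T_{n+6}),\qquad\log(1/u_{k'})\le T_{n+4}.$$

Repeating the argument gives

$$s_\infty-s_k\ge c\sum_{i\ge0}\omega(1/T_{n+6+4i}).$$

The terms $\omega(1/T_n)$ decrease and have infinite sum, so the right side is infinite. This contradiction shows that the objective values tend to the optimal value. The optimal solution is unique, so the iterates converge to it. □

### 4.2 Polygons

Now let $K$ be a polygon, still described by all the constraints in (1.1).

**Theorem 9** *If $K$ is a polygon, then for every interior starting point and every $0<\gamma<1$ the objective values converge to the optimal value.*

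Proof. Otherwise (3.5) holds, and $f$ is affine on $[s_k,s_\infty]$ for large $k$. By Proposition 6 the trajectory passes $s_\infty$, which is absurd. □

To state the iteration count we need the limit of the corresponding trajectory in the disk. Vanderbei [13] showed that this limit is nonoptimal for suitable starts near the boundary. The function $g$ lets us use any start off the axis.

**Proposition 10** *If $b=1$, then every trajectory starting with $x_1\ne0$ converges to a boundary point with $x_1\ne0$.*

Proof. Assume $x_1>0$. Put $q=\sqrt{1-\|x\|^2}$ and $\psi=q+q^2$. Evaluating the integral gives $g=2\pi x_1/\psi$.

Parametrize the segment from $x$ to its exit point $y$ by $0\le r\le1$. Then $q(r)^2=q(0)^2(1-r)(1+\alpha r)$ for some $\alpha>0$. Hence

$$q(0)+\gamma q'(0)=q(0)\,\frac{(1-\gamma)+(1+\alpha\gamma)}2\ge\chi\,q(\gamma),\qquad\chi=\frac{2-\gamma}{2\sqrt{1-\gamma}}>1.$$

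Since $q^2$ is concave and $q\le1$, it follows that

$$\psi(0)+\gamma\psi'(0)\ge\chi q(\gamma)+q(\gamma)^2\ge\frac{1+\chi}2\,\psi(\gamma).$$

The derivative of $g$ vanishes at $r=0$, so $x_1(\gamma)=x_1(0)(1+\gamma\psi'(0)/\psi(0))$. Thus $x_1$ stays positive and $g_{k+1}\ge\frac{1+\chi}2g_k$. In particular, $q\to0$.

If $\psi'(0)\ge0$, then $x_1$ does not decrease in the step. If $\psi'(0)<0$, then $x^T(y-x)>0$, so $\|y-x\|\le q\le2\pi x_1/g$. In both cases,

$$x_1^{(k+1)}\ge(1-2\pi/g_k)\,x_1^{(k)}.$$

As $\sum1/g_k<\infty$, the coordinate $x_1$ is bounded away from zero. Since $x_2$ is monotone and $q\to0$, the trajectory converges as claimed. □

**Theorem 11** *Fix $0<\gamma<1$ and a point $x^{(0)}$ of the open unit disk with $x_1^{(0)}\ne0$. Let $\phi_\infty\in(0,\pi)$ be the angle between $(0,-1)$ and the limit of its trajectory in the disk, and fix $0<\phi<\phi_\infty$. Let $b$ be the support function of a regular $m$-gon inscribed in the unit circle. For large $m$, let $N_m$ be the number of iterations that the algorithm takes on (1.1), starting from $x^{(0)}$, to reach $x_2\le-\cos\phi$. Then*

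$$\lim_{m\to\infty}\frac{\log^*N_m}{m}=\frac{\phi_\infty-\phi}{2\pi}.$$

Proof. By Theorem 9, $N_m$ is finite for large $m$. Assume $x_1^{(0)}>0$, and let $I\subset(-1,1)$ contain $[\cos\phi_\infty,\cos\phi]$ in its interior. The constants of Sections 2 and 3 can be taken independent of $m$.

Fix a small $\delta>0$ and a large $n_0$ with $4\sum_{n\ge n_0}1/T_n<\delta$. By Proposition 10 and (2.5), some iterate $z_{k_0}$ in the disk satisfies

$$g_{k_0}>T_{n_0}^{40}\ge g_*,\qquad|s_{k_0}-\cos\phi_\infty|<\delta.$$

At interior points, the step and $g$ depend continuously on the point and on $b$ in the uniform norm. So these inequalities also hold on the $m$-gon for large $m$, and $u_{k_0}$ is bounded below independently of $m$. The number of lower edges that meet the strip $s_{k_0}\le s\le\cos\phi$ is

$$E=(\phi_\infty-\phi+O(\delta))\,\frac m{2\pi}.$$

*Upper bound.* Apply Proposition 6 at most once for each of these edges. Each application replaces the bound $D$ on $\log(1/u)$ by $e^{C_1D}$. In terms of $Y=2C_1D$, it replaces $Y$ by $2C_1e^{Y/2}$, which is at most $2^Y$ for large $Y$. So $\log(1/u_k)\le T_{E+O(1)}$ for $k_0\le k\le N_m$. By (2.4), $\log^*N_m\le E+O(1)$.

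*Lower bound.* On $I$, the function $f$ is within $C/m^2$ of $-\sqrt{1-s^2}$, whose second derivative is at least one. Hence there is a constant $C_3\ge1$ with $\kappa(\ell)\ge\ell^2/8$ for $\ell\ge C_3/m$.

Put $n_1=\log^*m$. Apply Proposition 5 and (3.4) with $\ell=\max(1/T_n,C_3/m)$ for $n=n_0,\dots,n_1-1$. This gives an iterate with

$$g\ge T_{n_1}^{40}\ge m^{40},\qquad s\le\cos\phi_\infty+2\delta+4C_3n_1/m.$$

By part 1 of Proposition 5, with $\ell=C_3/m$, the iterates from this one to $z_{N_m}$ form a run. It passes over the midpoints of at least $E-O(\delta m)$ consecutive edges.

Let $z$ and $z'$ be the points of the run over two consecutive midpoints, and let $t_*$ be the slope of the first edge. Using the two ends of that edge in the definition of $w$, we get

$$w_z(t_*)=u(z),\qquad w_z(t)\ge u(z)+c|t-t_*|/m.$$

So $g(z)\le CmD$, where $D=\log(1/u(z))$. As $g(z)\ge m^{40}$, this gives $D\ge g(z)^{1/2}$. On the other hand, $w_{z'}(t_*)\ge c/m^2\ge e^{-D/2}$. Proposition 4 yields

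$$g(z')\ge\exp\big(g(z)^{1/14}\big).$$

By (3.4), each edge adds one level to the tower, and so $\log^*g_{N_m}\ge E-O(\delta m)$. Finally, (2.1) and (2.5) give

$$g_{N_m}\le\pi(1-\gamma)^{-N_m}/u_{k_0}.$$

Therefore $\log^*N_m\ge E-O(\delta m)-O(1)$. Let $m\to\infty$ and then $\delta\to0$. □

**Remarks:** (1) Condition (1.3) holds for every Hölder modulus. It also holds when $\omega(\eta)$ is, near zero, the reciprocal of any fixed iterate of the logarithm of $1/\eta$. For a piecewise linear modulus with $\omega(1/T_n)=n^{-a}$ for large $n$, failure is forced exactly when $a>1$. The borderline is thus near $\omega(\eta)=1/\log^*(1/\eta)$.

(2) In Theorem 11, neither the start nor the accuracy depends on $m$, and the start may be as close to the center as we like. The right-hand side can be taken to be $b(\theta)=\max_i\cos(\theta-2\pi i/m)$. The theorem concerns the semi-infinite description of the polygon, and makes no claim about the finite program with $m$ constraints. The estimate $g\le Cm\log(1/u)$, which drives the lower bound, holds because no single constraint has positive weight.
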